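# A Short Proof of the Basis Update Theorem for Asymptotic Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lamond proved that the block diagonal factorization of an $m\times m$ basis pencil $A+tB$ can be updated in $O(m^2)$ arithmetic operations after a rank-one modification, provided that the old and new pencils are regular of index one and $B$ has nearly full rank. We give a short proof that uses only Gaussian elimination. The modification is first confined to at most six rows and columns, after which singular and nonsingular submatrices need no separate treatment. If one more inverse block is stored and updated, the rank assumption can be dropped. In particular, the bound holds for Markov decision chains with any number of recurrent classes.

## 1. INTRODUCTION

Jeroslow [9] solved *asymptotic linear programs* by running the simplex method over the field of rational functions. For constraints that are linear in the parameter, Lamond [10] and Huang [8] replaced rational arithmetic by series expansions derived from a factorization of the basis. With $m$ constraints and a basis of index one, this factorization takes $O(m^3)$ arithmetic operations (*flops*) to compute. The main result of Lamond [11] is that it can be updated in $O(m^2)$ flops, if the new basis also has index one and the coefficient of the parameter has nearly full rank. Filar, Altman, and Avrachenkov [4] later gave a simplex method that updates Laurent expansions directly. That is a different representation of the basis, and our subject is the factorization itself.

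The proof in [11] tries to invert a modified submatrix by the Sherman-Morrison formula. When this submatrix is singular, a smaller one is inverted instead [11, Theorem 6.1]. This leads to further cases, to the Woodbury formula, and to a second version of the elimination.

Here we reverse the order of work. Before making the modification, we split off from each of two nonsingular blocks at most three coordinates that carry it. What is left of these blocks is not modified at all, so its inverse is already known. Every question of rank or singularity then concerns a matrix of order at most six. No formula for the inverse of a modified matrix is needed, and one argument covers a rank that falls, stays the same, or rises. The rank assumption serves only to invert one block of the input, and it is unnecessary if that inverse is stored.

The ingredients are classical. Compressing a modification into a few coordinates is customary in updating factorizations; see [7], and [12] for matrix pairs. Related updates are used to maintain the rank of a single matrix [2, 5]. Our splitting step is a Gauss-Jordan pivot on the inverse, a form of Wedderburn's rank reduction [3]. The final block elimination is Lamond's major step II, applied with a pivot of bounded order. Lemma 4.3 is his Lemma 5.2, a standard criterion for index one, and we prove it directly. Our contribution is the arrangement of these steps. As in [11], arithmetic is exact and numerical stability is not studied. We have not optimized the constant in $O(m^2)$, and for nearly full rank we do not claim to match Lamond's constant.

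Section 2 fixes the notation, and Section 3 describes the application to Markov decision chains. The update theorem is proved in Section 4. Section 5 gives short proofs of Theorem 6.1 and Lemma 5.1 of [11], although the update no longer needs them.

## 2. THE BASIS AND ITS FACTORIZATION

The problem is to find a basis of

$$\text{maximize } cx\qquad\text{subject to } (G+tH)x=g,\quad x\geqslant 0,$$

that is feasible and optimal for all large $t$. The basic columns form a real $m\times m$ pencil $A+tB$ which is *regular* [6], meaning that $A+dB$ is nonsingular for some real $d$. The pair $(A,B)$ has *index at most one* if, for such a $d$, the matrix $W=(A+dB)^{-1}B$ satisfies $\operatorname{rank}W^2=\operatorname{rank}W$. Equivalently,

$$\ker W\cap\operatorname{range}W=\{0\}.\tag{1}$$

Passing to $(UAV,UBV)$, with $U$ and $V$ nonsingular, replaces $W$ by $V^{-1}WV$. It therefore preserves regularity and (1).

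The factorization to be updated is

$$UAV=\begin{pmatrix}A_{11}&0\\0&A_{22}\end{pmatrix},\qquad UBV=\begin{pmatrix}B_{11}&0\\0&0\end{pmatrix},\tag{2}$$

where $U$, $V$, $B_{11}$, and $A_{22}$ are nonsingular, and $A_{11}$ and $B_{11}$ have order $r=\operatorname{rank}B$. Empty blocks are allowed throughout, and a prime denotes transposition. The data stored in [11] are

$$U,\quad V,\quad A_{11},\quad A_{22},\quad B_{11}^{-1}.\tag{3}$$

The modified pair is

$$\hat A=A+\alpha w,\qquad \hat B=B+\beta w,\tag{4}$$

with columns $\alpha,\beta$ and a row $w$. In a simplex pivot, $w$ is a unit vector.

## 3. APPLICATION: MARKOV DECISION CHAINS

In the asymptotic linear program for a Blackwell optimal policy, a policy with $m\times m$ transition matrix $P$ has the basis pencil $I+t(I-P')$; see [11, Section 4]. For every stochastic matrix $P$ we have $\operatorname{rank}(I-P)^2=\operatorname{rank}(I-P)$ [1]. Hence (1) holds with $d=0$. Changing the action in one state changes one row of $P$, which is a modification (4) with $\alpha=0$.

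Here $m-r$ is the number of recurrent classes, which [11] requires to be small. If $A_{22}^{-1}$ is stored, Theorem 4.1 below updates the factorization in $O(m^2)$ flops whatever this number is. The theorem also supplies the first factorization in $O(m^3)$ flops: start from $P=U=V=A_{22}=I$ and $r=0$, and insert the rows of the desired transition matrix one at a time. These bounds do not include the selection of the entering variable.

## 4. UPDATE OF THE FACTORIZATION BY ELIMINATION

THEOREM 4.1. *Let the data* (3) *of a factorization* (2) *be given, together with $\alpha,\beta,w$. Suppose that the pair $(\hat A,\hat B)$ of* (4) *is regular and has index at most one. Then the data $\hat U,\hat V,\hat A_{11},\hat A_{22},\hat B_{11}^{-1}$ of a factorization of this pair, and also $\hat A_{22}^{-1}$, can be computed in $O(m^2+(m-r)^3)$ flops. If $A_{22}^{-1}$ is given as well, then $O(m^2)$ flops suffice, uniformly in $r$.*

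Lamond assumes $(m-r)^3\leqslant m^2$, so the first assertion contains his result.

An *elementary operation* interchanges two rows, scales a row by a nonzero number, or adds a multiple of one row to another, or does the same with columns. On a matrix of order $n$ it costs $O(n)$ flops. Since

$$(XMY)^{-1}=Y^{-1}M^{-1}X^{-1},$$

row operations on $M$ correspond to column operations on $M^{-1}$, and column operations to row operations. We can thus operate on $M$ while storing only its inverse.

LEMMA 4.2. *Let the inverse of a nonsingular $n\times n$ matrix $M$ be given, along with columns $a,b$ and a row $z$. Put $s=\min(3,n)$. In $O(n^2)$ flops one can find $O(n)$ elementary row and column operations, with products $X$ and $Y$, such that*

$$XMY=\operatorname{diag}(M_0,I_s)$$

*and $Xa$, $Xb$, $zY$ vanish outside their last $s$ entries. The computation also yields $M_0^{-1}$.*

*Proof.* Let $n\geqslant1$, and let $u$ be the last unit column. By column operations, make $z$ a multiple of $u'$, possibly zero. Apply them to $M$ too, and let $C$ be the inverse of the result. The last row of $C$ is nonzero, so column operations on $C$ turn it into $u'$. These are row operations on $M$ and do not act on $z$.

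Now clear the rest of the last column of $C$ by subtracting multiples of the last row. This multiplies $C$ on the left by $I-vu'$, where $u'v=0$. It therefore multiplies $M$ and $z$ on the right by $I+vu'$, which leaves $z$ unchanged because $zv=0$. After these $O(n)$ operations we have $C=\operatorname{diag}(C_0,1)$, so $M$ has become $\operatorname{diag}(C_0^{-1},1)$.

By transposition, the same procedure handles a column in place of $z$. Apply it to the remaining leading block and the corresponding entries of the transformed $a$, and then once more for $b$, stopping if the block is empty. Each round acts only on coordinates in which the vectors already treated vanish, so it does not disturb them. ∎

*Proof of Theorem 4.1.* If $A_{22}^{-1}$ is not given, compute it in $O((m-r)^3)$ flops. Put $a=U\alpha$, $b=U\beta$, and $z=wV$. Then

$$\bar A:=U\hat AV=\operatorname{diag}(A_{11},A_{22})+az,\qquad \bar B:=U\hat BV=\operatorname{diag}(B_{11},0)+bz.$$

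We compute $a,b,z$, and $\bar A$ in $O(m^2)$ flops, but do not store $\bar B$. Each row operation below is applied to $U,\bar A,a,b$, and each column operation to $V,\bar A,z$, at a cost of $O(m)$ flops. It suffices to find $O(m)$ such operations that bring $(\bar A,\bar B)$ to the form (2), and to obtain the two inverse blocks, all within $O(m^2)$ flops.

*Step 1: confine the modification.* Apply Lemma 4.2 to $B_{11}$ with the first $r$ entries of $a,b,z$, and to $A_{22}$ with the last $m-r$ entries. The operations do not mix the two sets of coordinates, so $UAV$ and $UBV$ remain block diagonal. Permute rows and columns alike so that the coordinates split off, at most six in all, form a middle group. The vectors $a,b,z$ vanish outside this group. Hence

$$\bar A=\begin{pmatrix}*&*&0\\ *&*&0\\0&0&A_0\end{pmatrix},\qquad \bar B=\begin{pmatrix}B_0&0&0\\0&E&0\\0&0&0\end{pmatrix},\tag{5}$$

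where the lemma has supplied $B_0^{-1}$ and $A_0^{-1}$. The block $E$ is also known: it is $\operatorname{diag}(I_{\min(3,r)},0)$ plus the middle block of $bz$.

*Step 2: reduce the small block.* Gaussian elimination with row and column interchanges brings $E$ to the form $\operatorname{diag}(I,0)$. This takes a bounded number of operations on the middle rows and columns, and it preserves the zero blocks of (5). Transfer the coordinates of this identity block to the first group. Then

$$\bar A=\begin{pmatrix}F_{11}&F_{12}&0\\F_{21}&D&0\\0&0&A_0\end{pmatrix},\qquad \bar B=\begin{pmatrix}\hat B_{11}&0&0\\0&0&0\\0&0&0\end{pmatrix},\tag{6}$$

where $\hat B_{11}=\operatorname{diag}(B_0,I)$ and $D$ has order at most six.

*Step 3: restore the block diagonal form.* By Lemma 4.3 below, $\operatorname{diag}(D,A_0)$ is nonsingular, so we can compute $D^{-1}$. Subtract $F_{12}D^{-1}$ times the second block row from the first. Then subtract the second block column times $D^{-1}F_{21}$ from the first. These are at most $12m$ elementary operations, whose multipliers cost $O(m)$ flops. They leave $\bar B$ unchanged, because its second block row and column are zero.

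The current $U$ and $V$ are now the required $\hat U$ and $\hat V$, with

$$\hat A_{11}=F_{11}-F_{12}D^{-1}F_{21},\qquad \hat A_{22}=\operatorname{diag}(D,A_0),$$

$$\hat B_{11}^{-1}=\operatorname{diag}(B_0^{-1},I),\qquad \hat A_{22}^{-1}=\operatorname{diag}(D^{-1},A_0^{-1}).\qquad ∎$$

LEMMA 4.3. *Let $(A,B)$ be regular of index at most one, with $B=\operatorname{diag}(B_{11},0)$ and $B_{11}$ nonsingular. If $A=(A_{ij})$ is partitioned like $B$, then $A_{22}$ is nonsingular.*

*Proof.* Suppose $A_{22}x_2=0$, and let $x=\binom{0}{x_2}$. Then $Bx=0$, so $Wx=0$. Moreover, $(A+dB)x=\binom{A_{12}x_2}{0}$ equals $By$ for some $y$, since $B_{11}$ is nonsingular. Thus $x=Wy$, and (1) gives $x=0$. ∎

The algorithm also detects a violated hypothesis, as that of [11] does. Steps 1 and 2 assume nothing about $(\hat A,\hat B)$. If $D$ is nonsingular, step 3 produces a factorization. For large $d$, the matrix $\hat A+d\hat B$ is then nonsingular and $W$ is similar to $\operatorname{diag}((\hat A_{11}+d\hat B_{11})^{-1}\hat B_{11},0)$, which satisfies (1). So $D$ is nonsingular exactly when the modified pair is regular of index at most one.

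## 5. THE MODIFIED SUBMATRIX REVISITED

Two further statements are listed among the main results of [11]. The first is its Theorem 6.1, where $M$, $b$, $z$ below are written $B_{11}$, $\beta_1$, $w_1$. A single formula replaces the cases distinguished there. The subscript $0$ stands for the indices $1,\dots,r-1$.

THEOREM 5.1. *Let $M$ be nonsingular of order $r\geqslant2$, with inverse $C$, and let $N=M+bz$ be singular, where $b$ is a column and $z$ a row. Put $x=Cb$ and $y=zC$. If $x_r\neq0$ and $y_r\neq0$, then $N_{00}$ is nonsingular, and*

$$N_{00}^{-1}=LCR,\qquad\text{where}\quad L=\begin{pmatrix}I&-x_0/x_r\end{pmatrix},\quad R=\begin{pmatrix}I\\-y_0/y_r\end{pmatrix}.$$

*Proof.* A nonzero vector $v$ with $Nv=0$ satisfies $v=-(zv)x$, so $Nx=0$. Let $J=\binom{I}{0}$ be $r\times(r-1)$, and let $u$ be the last unit column. Then $JL=I-xu'/x_r$, and hence $NJL=N$. Since $N_{00}=J'NJ$ and $yR=0$,

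$$N_{00}LCR=J'NCR=J'(I+by)R=J'R=I.\qquad ∎$$

The second is Lemma 5.1 of [11].

LEMMA 5.2. *If $P$ and $\hat P$ are irreducible stochastic matrices of order $m$, then some nonsingular $U$ satisfies*

$$U(I-P')U^{-1}=\begin{pmatrix}B_{11}&0\\0&0\end{pmatrix},\qquad U(I-\hat P')U^{-1}=\begin{pmatrix}\hat B_{11}&\hat B_{12}\\0&0\end{pmatrix},$$

*with $B_{11}$ and $\hat B_{11}$ nonsingular of order $m-1$.*

*Proof.* Both $I-P'$ and $I-\hat P'$ map $\mathbb R^m$ into the hyperplane $S$ of vectors with entry sum zero. By irreducibility, each has a kernel spanned by its stationary probability vector, which lies outside $S$. Both therefore map $S$ bijectively onto itself. For the columns of $U^{-1}$, take a basis of $S$ followed by the stationary vector of $P$. ∎
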